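# Multi-Hop Reasoning Without Multi-Hop Data: Identity Bridge and Weight Decay in Deep Untied Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can know that $a$ leads to $b$ and that $b$ leads to $c$, and still fail the composed question. Lin, Chen and Xu showed that identity examples $b\mapsto b$ repair this failure for two hops in a one-layer linear model, through a shortcut that stores the answer on the subject. We prove that in a deep model the same examples produce step-by-step reasoning. Our model is an $L$-layer residual network with local attention, nonlinear random-feature MLPs and no shared weights. It is trained with cross-entropy and weight decay on one-hop facts and identity examples only. For every knowledge graph and every embedding dimension $d\ge2$, polynomial width suffices for the following guarantee: every bounded near-stationary point that can copy entities answers all $k$-hop queries with $k\le L$. Every layer stores every fact, and the $t$-th bridge entity appears at layer $t$ along its own input embedding. After a short warm-up, gradient flow reaches such a point in polynomial time. A non-quantitative version of the stationarity theorem holds for SwiGLU and other gated MLPs.

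## 1 Introduction

Language models often fail to combine two facts that they can recall separately (Biran et al., 2024; Balesni et al., 2025). Controlled experiments point to two obstacles. The first hop writes the bridge entity in a form that the second hop cannot read. Also, the second hop must run in the upper layers, where one-hop training gives no apparent reason to store facts (B. Wang et al., 2024; Z. Zhang et al., 2026).

Lin et al. (2025) proposed the *identity bridge*, a set of examples $b\mapsto b$. They proved that it yields two-hop generalization in a one-layer linear model, Emb–MLP, when each hop has one relation. They also observed that this solution is a shortcut and that it deteriorates as relations are added. In their deeper networks, weight decay recovers accuracy and moves the hidden state of $(a,r)$ toward that of $b$. Their theory does not cover this last observation, which raises two questions.

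1. Can a network without shared weights learn step-by-step reasoning on an arbitrary knowledge graph without seeing any composed example?
2. If so, why would training align the bridge with its embedding, and why would it put facts in the upper layers?

We answer both for a deep version of Emb–MLP. The identity example makes the token $b$ a member of the same class as every fact whose answer is $b$. Neural collapse then sends those facts to the *input* embedding of $b$. Weight decay divides each fact equally among the layers. Together these effects turn the untied network into $L$ copies of one reasoning step.

Our contributions are as follows.

1. **Stationary points reason.** At polynomial width, a bounded near-stationary network that copies entities answers every query of up to $L$ hops. We determine its normalized hidden state at every position and layer (Theorem 1).
2. **Training finds them.** Gradient flow with a warm-up reaches such a network in polynomial time, with no assumption on its trajectory (Theorem 2).
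3. **Both ingredients matter.** Without identity examples, accuracy is at chance. Without weight decay, a near-perfect fit does not imply composition (Propositions 1 and 2).
4. **The mechanism extends to gated MLPs** with any smooth, Lipschitz, non-polynomial activation (Theorem 3).

To our knowledge, this is the first proof that an untied deep network learns latent multi-hop reasoning from atomic data. The model is simpler than GPT-2 in ways listed in Section 6.

## 2 Related Work

**Theory of the identity bridge.** Lin et al. (2025) build on the nuclear-norm analysis of Huang et al. (2025). Xu et al. (2026) prove a two-hop guarantee for one attention block under layer-wise training. Their test prompt is $(a,r_2)$, so it does not contain the first relation. Ma et al. (2026) apply identity examples to the reversal curse. All of these guarantees concern a direct association learned by one layer. Ravfogel et al. (2026) give explicit transformer constructions for multi-hop recall.

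**Failures of untied transformers.** B. Wang et al. (2024) trace out-of-distribution failure to the lack of memory sharing across layers. Venuto and Venuto (2026) find that identity examples alone give no composition in GPT-2-like models with 20 relations usable at either hop. Recent remedies loop the layers (Z. Zhang et al., 2026), re-embed the decoded bridge (T. Zhang and Chen, 2026), or add losses that protect waiting relation tokens (R. Wang et al., 2026). The last work also finds that attention to the current and preceding positions suffices for its trained model. We build local attention and protected relation tokens into the architecture. Sharing and re-embedding then follow from optimization.

**Neural collapse and least action.** Features with a common label tend to merge (Papyan et al., 2020). This has been proved for unconstrained features (Mixon et al., 2022) and for some deep networks with weight decay (Jacot et al., 2025; Súkeník et al., 2025). Regularized residual networks with kernel blocks obey a least-action principle (Owhadi, 2023), as in landmark matching (Joshi and Miller, 2000). We use both ideas. Our contribution is to show that, with identity examples, they determine the network on prompts longer than any in the training set.

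## 3 Preliminaries

### 3.1 Multi-Hop Reasoning Task Setup

A knowledge graph consists of $N\ge2$ entities, a set of relations, a nonempty set $\mathcal F$ of entity–relation pairs, and an answer map $g$ from $\mathcal F$ to the entities. Every relation occurs in some pair. Relations may be partial or many-to-one, and may share answers.

The training set has $n=N+|\mathcal F|$ examples:

- the identity example $(a)\mapsto a$ for every entity $a$;
- the fact $(a,r)\mapsto g(a,r)$ for every $(a,r)\in\mathcal F$.

A *$k$-hop query* is a prompt $(e_0,r_1,\dots,r_k)$ for which all the entities $e_t=g(e_{t-1},r_t)$ are defined. The network *answers* it if $e_k$ has the strictly largest logit.

### 3.2 Model Architecture

Let $\nu(h)=h/\sqrt{\|h\|^2+\varepsilon^2}$ be RMS normalization with stabilizer $\varepsilon>0$.

**Definition 1 (Deep Emb–MLP).** The trainable parameters $\theta$ are embeddings $E_a\in\mathbb R^d$, a head $U$ with rows $u_a\in\mathbb R^d$, and matrices $W^1,\dots,W^L\in\mathbb R^{d\times m}$. On a prompt $(e_0,r_1,\dots,r_k)$, position $0$ holds $h_0^\ell=E_{e_0}$ at every layer. Each position $t\ge1$ starts from $h_t^0=0$ and evolves by

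$$
x_t^\ell=\sum_{i<t}\alpha^\ell_{ti}\,\nu(h_i^{\ell-1}),\qquad
h_t^\ell=h_t^{\ell-1}+F^\ell_{r_t}\big(x_t^\ell,\nu(h_t^{\ell-1})\big),\qquad
F_r^\ell=L^{-1/2}W^\ell\varphi^\ell_r .
$$

The attention weights $(\alpha^\ell_{ti})_{i<t}$ form a probability vector and may depend on the input. The feature maps $\varphi_r^\ell$ are random, frozen and independent across layers.

Until Section 5 we use the *Fourier network*. Its logits are $Uh_k^L$, and its features are those of Rahimi and Recht (2007):

$$
\varphi_r^\ell(x,y)=\sqrt{2/m}\,\cos\!\big(V^\ell(sx,y)+c_r^\ell\big).
$$

Here $V^\ell\in\mathbb R^{m\times2d}$ is standard Gaussian, and the relation embeddings $c_r^\ell$ are independent and uniform on $[0,2\pi]^m$.

Let $\mathcal L_{\rm id}$ and $\mathcal L_{\rm fact}$ be the summed cross-entropies of the two kinds of example. For $\lambda\in(0,1]$ put

$$
\mathcal L_\omega=\mathcal L_{\rm id}+\omega\,\mathcal L_{\rm fact}+\tfrac\lambda2\|\theta\|^2,\qquad \mathcal L=\mathcal L_1 .
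$$

**Scaling.** One parameter $P$ controls all sizes. For absolute constants $C$ and $P_0$, we assume $d\ge2$ and

$$
P\ge\max\{n,L,d,1/\lambda,P_0\},\quad s=P^4,\quad \varepsilon=P^{-9},\quad m\ge P^C,\quad \alpha^\ell_{t,t-1}\ge1-P^{-5}. \tag{S}
$$

Softmax attention satisfies the last condition if its content scores lie in $[-S,S]$ and it has a linear recency bias (Press et al., 2022) of slope $2S+6\log P$. Locality has to be assumed, because no training position has more than one predecessor.

## 4 Main Results

### 4.1 Motivation: two effects of weight decay

Suppose for a moment that the layers could write freely into the state of a fact with answer $b$. By Cauchy–Schwarz, the cheapest way to reach a final state $h$ is for each layer to write $h/L$. This costs $\frac\lambda2\|h\|^2$, so $h$ minimizes

$$
\psi_b(h)+\tfrac\lambda2\|h\|^2,\qquad \psi_b(h)=\log\sum_c e^{\langle u_c-u_b,\,h\rangle}.
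$$

The identity example asks $E_b$ to minimize the same strongly convex function. Hence $h=E_b$, whatever the head may be.

This picture ignores several interactions. Facts share weights, each layer affects the later ones, and the facts also pull on the embeddings. Moreover, a multi-hop query presents inputs never seen in training. The next theorem accounts for all of these.

### 4.2 Theory: stationary points reason step by step

Write $v_a=E_a/\|E_a\|$.

**Theorem 1 (Copying implies reasoning).** There are absolute constants $C,P_0$ such that, under (S), the following holds with probability at least $1-e^{-P}$ over the frozen weights. Let $\theta$ satisfy

$$
\|\theta\|\le P,\qquad \langle u_a-u_c,E_a\rangle\ge 1/P\quad\text{for all }a\ne c, \tag{H1}
$$

$$
\|\nabla\mathcal L(\theta)\|\le P^{-C}. \tag{H2}
$$

Then:

1. **Every layer stores every fact.** For all $\ell$, all $(a,r)\in\mathcal F$ and all $\|y\|\le1$, there is $\kappa\in[\frac1{13L},\frac1L]$ with
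$$\big\|F_r^\ell(\nu(E_a),y)-\kappa E_{g(a,r)}\big\|\le P^{-20}.$$
2. **Each layer performs one hop.** On every query, for all positions $t$ and layers $\ell$,
$$\big\|\nu(h_t^\ell)-\mathbf 1[\ell\ge t]\,v_{e_t}\big\|\le P^{-5}.$$
3. **Every $k$-hop query with $k\le L$ is answered.**

The trained blocks are also interchangeable. If any sequence of $T\le P$ of them is run, in any order and with repetitions, then conclusion 2 still holds and every query with $k\le T$ is answered.

The theorem does not refer to an optimizer or an initialization. It does not assume that the facts have been fitted. Conclusion 2 rules out a shortcut, because position $t$ presents to later layers the vector that a prompt beginning with $e_t$ would present. It also shows that the horizon is exactly $L$: for $k>L$, the last position stays essentially empty.

**Proof sketch.** The copying margin separates the embeddings, so the features of different facts are nearly orthonormal. Stationarity then makes each block a sum of Gaussian bumps centered at its training inputs. A bump is flat at its center. Therefore the backpropagated gradient is the same in all layers, and the facts exert almost no force on the embeddings. This justifies the picture in Section 4.1. On a query, an inexact input changes the length of the written vector but not its direction. Normalization removes that change, so errors do not compound. See Appendix B.2.

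### 4.3 Training: gradient flow reaches a reasoning network

Let $o_1,\dots,o_N\in\mathbb R^d$ be unit vectors with pairwise distances at least $\gamma$. Random unit vectors satisfy this for $\gamma=N^{-3}$ with probability at least $1-1/N$. Put $\beta=2^{18}n^5\sqrt L/\gamma^2$. Initialize $u_c=\beta o_c$, and give $(E,W^1,\dots,W^L)$ any value of norm at most $1/\beta$.

Run $\dot\theta=-\nabla\mathcal L_\omega$ with the following warm-up of the fact weight:

1. use $\omega=0$ until $\mathcal L_{\rm id}\le1/16$;
2. use $\omega=1/(64n^2)$ until $\mathcal L_{\rm fact}\le1/16$;
3. use $\omega=1$ from then on.

**Theorem 2 (Polynomial-time learning).** Assume (S) and $\lambda\le1/(32N\beta^2)$. On the event of Theorem 1, the warm-up ends before time $1$. Afterwards, the conclusions of Theorem 1 hold at all times outside a bounded set of measure at most $P^{2C}$. They also hold at every global minimizer of $\mathcal L$.

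With $\lambda$ equal to its upper bound, the width and the training time can be taken polynomial in $n$, $L$, $d$ and $1/\gamma$. The number of queries answered can be exponential in $L$.

**Proof sketch.** During the warm-up, any poorly fitted example produces a large gradient, so both phases end before the head can move far. The objective then stays below $1/4$, which implies (H1). Energy dissipation gives (H2) at most times. See Appendix B.3.

### 4.4 Mechanism: what each ingredient supplies

**Proposition 1 (The identity examples wire the hops together).** Suppose every relation is defined on every entity, and let $\pi$ be a permutation of the entities.

(a) Train on the labels $(a)\mapsto\pi(a)$ in place of the identity examples, and let $L\ge2$. Under the hypotheses of Theorem 1 for these labels, the prediction on $(a,r_1,r_2)$ is $g(\pi^{-1}g(a,r_1),r_2)$.

(b) Omit the identity examples, and run gradient flow on the graph $\pi\circ g$ with $\pi$ uniformly random. Let the initial rows of $U$ be i.i.d. and independent of everything else. At any fixed time, $(a,r_1,r_2)$ is answered with probability at most $\max_c|\{b:g(b,r_2)=c\}|/N$.

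*Proof.* Relabel the head by $u'_c=u_{\pi(c)}$. In (a), the relabeled network is trained on true identity examples and on the graph $\pi^{-1}\circ g$, so Theorem 1 applies. In (b), it is trained on $g$ from an initialization independent of $\pi$, so its prediction $\hat c$ is independent of $\pi$. Success requires $\hat c=g(\pi(g(a,r_1)),r_2)$, and $\pi(g(a,r_1))$ is uniform. ∎

Part (b) is a standard symmetry argument (cf. Abbe and Boix-Adserà, 2022). For bijective relations its bound is $1/N$, while in (a) the two-hop accuracy equals the fraction of uncorrupted identity labels. Lin et al. observed such a proportionality in their label-noise experiment.

**Proposition 2 (Fitting is not enough).** Take the network of Theorem 1 with $\alpha^\ell_{t,t-1}=1$, but remove weight decay. There are parameters with arbitrarily small loss and gradient whose output on $(a,r_1,r_2)$ depends only on $r_2$.

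*Proof.* Take equally spaced unit vectors $E_a$ on a circle, and $W^\ell=0$ for $\ell<L$. Step 1 of Appendix B.2 shows that the last-layer features of the facts are linearly independent. So we can choose $W^L$ to make the final state of each fact $f$ equal to $E_{g(f)}$. With $u_c=BE_c$, the loss and gradient tend to $0$ as $B\to\infty$. On a two-hop query, the final state is $F^L_{r_2}(0,0)$. ∎

This network has perfect last-layer alignment, but it "hops too late" in the sense of Biran et al. (2024). Weight decay excludes it.

## 5 Another direction: gated MLPs

Theorem 1 uses a localized kernel. It also uses the equal prices that the factor $L^{-1/2}$ puts on embeddings and on writes. With a final normalization, the mechanism needs neither.

The *gated network* is Definition 1 with $\alpha^\ell_{t,t-1}=1$, logits $U\nu(h_k^L)$, and

$$
\varphi_r^\ell(x)=m^{-1/2}\,\sigma(V^\ell x+c_r^\ell)\odot \tilde V^\ell x .
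$$

All entries of $V^\ell$, $\tilde V^\ell$ and $c_r^\ell$ are independent standard Gaussians. The activation $\sigma$ is $C^\infty$, Lipschitz and not a polynomial. SiLU and GELU give the SwiGLU and GeGLU blocks of Shazeer (2020).

**Theorem 3 (Reasoning with gated MLPs).** Fix the graph, $d$, $L$, $\lambda$, $\sigma$, a bound $P\ge1$ and $\delta\in(0,1)$. There are $\varepsilon_0,m_0$ such that, for $\varepsilon\le\varepsilon_0$ and $m\ge m_0$, the following holds with probability at least $1-\delta$. Every stationary point of $\mathcal L$ with $\|U\|\le P$ and logit margin at least $1/P$ on all training examples answers every $k$-hop query with $k\le L$. On these queries,

$$\big\|\nu(h_t^\ell)-\mathbf 1[\ell\ge t]\,v_{e_t}\big\|\le\delta .$$

The theorem remains true if the examples have fixed positive weights and $L^{-1/2}$ is replaced by any positive constant.

Take $P=\lambda^{-1/2}$. Then any gradient flow that once reaches $\mathcal L\le1/4$ answers all these queries from some time on. An initial-fit hypothesis of this kind is standard in implicit-bias theory (Lyu and Li, 2020). For small $\lambda$ the level $1/4$ is attained, so the theorem also covers all global minimizers.

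**Proof sketch.** At stationarity every final training state has norm of order $\sqrt\varepsilon$, so the normalization is saturated. Each normalized state then nearly satisfies the optimality conditions for a convex function on the unit ball. Monotonicity of the gradient merges the states that share a label. The layers share one set of dual coefficients and nearly the same kernel, so they compute nearly the same function. See Appendix B.4.

## 6 Discussion

**Conclusion.** In a deep Emb–MLP, identity examples and weight decay suffice for latent multi-hop reasoning on any knowledge graph. The identity examples select the representation of the bridge, and weight decay copies the facts into every layer. Neither looping nor composed training data is required.

**Limitations.** Our networks differ from GPT-2 in four ways:

- attention is local;
- every layer receives the relation token;
- the entity token passes through the layers unchanged;
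- the first matrix of each MLP is frozen.

The results therefore do not conflict with the reported failures of standard transformers. We have not determined which of these differences are essential. We use identity examples for all entities, whereas Lin et al. use them only for bridges. Our polynomial bounds have large exponents. Theorem 3 gives no polynomial width and no unconditional training guarantee. The benefit of small initialization without weight decay remains unexplained. We report no experiments.

## A Notations and Definitions

Norms of vectors and parameters are Euclidean or Frobenius. Norms of Jacobians are operator norms. Put $x_a=\nu(E_a)$.

For a fact $f=(a,r)$, let $h_f^\ell$ be the state at position $1$, and put $h_f=h_f^L$. The attention output at that position is $x_a$ in every layer. Write $y_f^\ell=\nu(h_f^{\ell-1})$ and $\varphi_f^\ell=\varphi_r^\ell(x_a,y_f^\ell)$.

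With $z=\nu(h)$ and $\rho=\sqrt{\|h\|^2+\varepsilon^2}$,

$$
D\nu(h)=\frac{I-zz^\top}{\rho},\qquad \|D\nu(h)\|\le\frac1\varepsilon,\qquad 1-\|z\|^2=\frac{\varepsilon^2}{\rho^2}. \tag{1}
$$

For $h'\neq0$,

$$
\Big\|\nu(h)-\frac{h'}{\|h'\|}\Big\|\le\frac{2\|h-h'\|+\varepsilon}{\|h'\|}. \tag{2}
$$

To see this, normalize $(h,\varepsilon)$ and $(h',\varepsilon)$ in $\mathbb R^{d+1}$, which gives $\|\nu(h)-\nu(h')\|\le2\|h-h'\|/\|h'\|$. Then use $1-\|\nu(h')\|\le\varepsilon/\|h'\|$.

The cross-entropy $\psi_b$ of Section 4.1 is convex. With $p=\operatorname{softmax}(Uz)$,

$$
-\nabla\psi_b(z)=\sum_{c}p_c\,(u_b-u_c),\qquad p_b=e^{-\psi_b(z)}. \tag{3}
$$

If $\psi_b(z)\le1/4$, then $\langle u_b-u_c,z\rangle\ge1$ for all $c\ne b$, because $e^{1/4}-1<1/e$.

## B Theoretical Details

### B.1 Auxiliary Results

Let $\hat K^\ell$ denote the inner product of two feature vectors of layer $\ell$. Both lemmas use standard random-feature arguments.

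**Lemma 1 (Fourier features).** Fix $\tau\ge1$ and put $\eta=P^{-\tau}$. Let $P$ be large in terms of $\tau$, and let $m\ge P^{2\tau+12}$. Define

$$
K\big((x,y,r),(x',y',r')\big)=\mathbf 1[r=r']\exp\!\big(-\tfrac{s^2}2\|x-x'\|^2-\tfrac12\|y-y'\|^2\big).
$$

With probability at least $1-e^{-P}$, for all layers, all relations and all arguments in the unit ball,

$$
\|D\varphi_r^\ell\|\le s\sqrt{8d},\qquad |\hat K^\ell-K|\le\eta,\qquad \|\nabla_{(x,y)}(\hat K^\ell-K)\|\le\eta .
$$

*Proof.* Except with probability $Le^{-\Omega(dm)}$, we have $\|V^\ell\|^2\le4dm$ for all $\ell$. This gives the first bound. It also makes $\hat K^\ell-K$ and its first partial derivatives $O(s^2d)$-Lipschitz in all $4d$ variables.

Averaging over the phases and then over $V^\ell$ gives $\mathbb E\hat K^\ell=K$. At a fixed argument, $\hat K^\ell-K$ and each of its first partial derivatives is an average of $m$ independent centered variables of sub-Gaussian norm $O(s)$. Each exceeds $\eta/(4\sqrt d)$ in absolute value with probability at most $2e^{-\Omega(m\eta^2/(ds^2))}$.

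Take a union bound over layers, pairs of relations, coordinates, and a net of mesh $\Theta(\eta/(s^2d^{3/2}))$. The logarithm of the number of events is $O(\tau P\log P)$, whereas $m\eta^2/(ds^2)\ge P^3$. ∎

**Lemma 2 (Gated features).** In the setting of Theorem 3 there are constants $c_1,C_1>0$ with the following property. For each sufficiently small $\eta>0$, with probability tending to $1$ as $m\to\infty$:

(i) every $\varphi_r^\ell$ is $C_1$-Lipschitz on the unit ball;

(ii) $|\hat K^\ell-\hat K^{\ell'}|\le\eta$ on the unit ball, for all $\ell,\ell'$;

(iii) whenever the $x_a$ lie in the unit ball and have norms and pairwise distances at least $1/(2P^2)$, the Gram matrix of $(\varphi_f^\ell)_{f\in\mathcal F}$ is at least $c_1I$.

*Proof.* Put $\xi=(x,\mathbf e_r)$, where $\mathbf e_r$ is the one-hot vector of $r$. A neuron computes $\sigma(\langle\vartheta,\xi\rangle)\langle\tilde\vartheta,x\rangle$ for independent standard Gaussian vectors $\vartheta,\tilde\vartheta$. Its squared gradient in $x$ has an integrable envelope on the unit ball, so the law of large numbers gives (i). The uniform law of large numbers shows that every $\hat K^\ell$ converges uniformly to

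$$
K=\mathbb E\big[\sigma(\langle\vartheta,\xi\rangle)\,\sigma(\langle\vartheta,\xi'\rangle)\big]\cdot\langle x,x'\rangle .
$$

This gives (ii).

For (iii), the vectors $\xi_f=(x_a,\mathbf e_r)$ are pairwise non-parallel. Suppose that $\sum_f t_f\,\sigma(\langle\vartheta,\xi_f\rangle)=0$ for all $\vartheta$, and fix $f$. For each $f'\ne f$, differentiate in a direction orthogonal to $\xi_{f'}$ but not to $\xi_f$. This leaves $t_f\,\sigma^{(|\mathcal F|-1)}\equiv0$, so $t_f=0$.

Thus the first factor of $K$ has a positive definite Gram matrix. The second has a positive semidefinite Gram matrix with positive diagonal. By Schur's product theorem, the Gram matrix of $K$ is positive definite. Compactness of the set of configurations and uniform convergence give (iii). ∎

### B.2 Proof for Theorem 1

Work on the event of Lemma 1, and assume $\|\nabla\mathcal L\|\le\eta=P^{-\tau}$. We write $O^*(X)$ for a quantity of norm at most $P^{C_0}X$, where $C_0$ is an absolute constant independent of $\tau$. We choose $\tau$ in Step 4.

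**Step 1: Separation.** By (H1), $\|u_a-u_c\|\le2P$. Hence $\|E_a\|\ge1/(2P^2)$, and (2) gives $\|x_a-v_a\|\le2P^{-7}$.

Since $\|E_a\|\le P$, (H1) also gives $\langle u_a-u_c,v_a\rangle\ge P^{-2}$. Adding the same inequality with $a$ and $c$ exchanged yields

$$\|v_a-v_c\|\ge P^{-3}.$$

Call $x$ *near $a$* if $\|x-x_a\|\le P^{-4}$, and *idle* if $\|x\|\le1/2$. A point near $a$ has distance at least $P^{-3}/2$ from every $x_c$ with $c\ne a$. An idle point has at least that distance from every $x_c$. At such distances,

$$
K\le e^{-P^2/8}\le\eta,\qquad \|\nabla K\|\le(2s^2+2)e^{-P^2/8}\le\eta, \tag{4}
$$

whatever the $y$-arguments are.

Distinct facts differ in their subject or their relation. So the Gram matrix of $(\varphi_f^\ell)_f$ is entrywise within $2\eta$ of $I$. For $\tau\ge2$ it is therefore at least $I/2$. This step uses only (H1).

**Step 2: The form of each block.** Define the backpropagated vectors

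$$q_f^\ell=-\lambda^{-1}\,\frac{\partial\,\psi_{g(f)}(h_f)}{\partial h_f^\ell},$$

where the derivative passes through all later layers. Near-stationarity in $W^\ell$ reads

$$
W^\ell=L^{-1/2}\sum_f q_f^\ell\,(\varphi_f^\ell)^\top+\Delta^\ell,\qquad \|\Delta^\ell\|\le\eta/\lambda .
$$

The Gram bound gives $\sum_f\|q_f^\ell\|^2\le2L(P+\eta/\lambda)^2$. Thus $q_f^\ell=O^*(1)$ in every layer. By Lemma 1, uniformly over $\|x\|,\|y\|\le1$,

$$
F_r^\ell(x,y)=\frac1L\sum_{f=(a,r)\in\mathcal F}q_f^\ell\exp\!\big(-\tfrac{s^2}2\|x-x_a\|^2-\tfrac12\|y-y_f^\ell\|^2\big)+O^*(\eta). \tag{5}
$$

The first derivatives of the two sides also agree up to $O^*(\eta)$.

Evaluate (5) at the training input of $f=(a,r)$. The bump of $f$ has value $1$ and gradient $0$ there, and the other bumps are controlled by (4). Hence

$$
F_r^\ell(x_a,y_f^\ell)=q_f^\ell/L+O^*(\eta),\qquad DF_r^\ell(x_a,y_f^\ell)=O^*(\eta). \tag{6}
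$$

**Step 3: All layers write the same vector.** The chain rule gives

$$q_f^{\ell-1}=\big(I+D_yF_r^\ell\,D\nu(h_f^{\ell-1})\big)^\top q_f^\ell .$$

By (1), (6) and $q_f^\ell=O^*(1)$, consecutive vectors differ by $O^*(\eta)$. Since $L\le P$, we get $q_f^\ell=q_f^L+O^*(\eta)$ for all $\ell$.

Summing (6) over the layers gives $h_f=q_f^L+O^*(\eta)$. By definition, $q_f^L=-\lambda^{-1}\nabla\psi_{g(f)}(h_f)$. Therefore

$$
\nabla\psi_{g(f)}(h_f)+\lambda h_f=O^*(\eta). \tag{7}
$$

**Step 4: That vector is the input embedding.** For each entity $b$,

$$
\nabla_{E_b}\mathcal L=\nabla\psi_b(E_b)+\lambda E_b-\lambda\,D\nu(E_b)\sum_{f=(b,r)}\sum_\ell\big(D_xF_r^\ell(x_b,y_f^\ell)\big)^\top q_f^\ell .
$$

The last term is $O^*(\eta)$ by (6), so

$$
\nabla\psi_b(E_b)+\lambda E_b=O^*(\eta). \tag{8}
$$

The function $\psi_b+\frac\lambda2\|\cdot\|^2$ is $\lambda$-strongly convex. Comparing (7) and (8) for $b=g(f)$ gives $h_f=E_{g(f)}+O^*(\eta)$. Hence $q_f^\ell=E_{g(f)}+O^*(\eta)$ in every layer.

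Substitute this into (5) and apply (4). Now fix $\tau$ so that the resulting $O^*(\eta)$ errors are at most $P^{-20}$. Take $C=2\tau+12$, and take $P_0$ large. For all $\ell$ and all $\|x\|,\|y\|\le1$ we obtain:

- **(Wait)** If $x$ is idle, then $\|F_r^\ell(x,y)\|\le P^{-20}$.
- **(Write)** If $x$ is near $a$ and $(a,r)\in\mathcal F$, then $\|F_r^\ell(x,y)-\kappa E_{g(a,r)}\|\le P^{-20}$ for some $\kappa\in[\frac1{13L},\frac1L]$.

The range of $\kappa$ follows because the exponent in (5) is at least $-\frac12-2$, and $e^{-5/2}>1/13$. This proves conclusion 1.

**Step 5: Propagation.** Run any sequence of $T\le P$ trained blocks on a query, and index the steps by $j$. We prove by induction on $j$ that, for all $t\ge1$,

$$
\|h_t^j-\kappa_t^jE_{e_t}\|\le jP^{-20},\quad\text{where }\kappa_t^j=0\text{ for }j<t\text{ and }\kappa_t^j\ge\tfrac1{13L}\text{ for }j\ge t. \tag{9}
$$

This is trivial for $j=0$. Suppose it holds at step $j$.

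If $j<t$, then $\|\nu(h_t^j)\|\le P^{-19}/\varepsilon=P^{-10}$. If $j\ge t\geq1$, then $\|\kappa_t^jE_{e_t}\|\ge1/(26P^3)$, and (2) gives

$$
\|\nu(h_t^j)-v_{e_t}\|\le26P^3\,(2P^{-19}+P^{-9})\le P^{-5}.
$$

Position $0$ satisfies the same bound by Step 1. So conclusion 2 holds at step $j$.

By (S), $x_t^{j+1}$ is within $2P^{-5}$ of $\nu(h_{t-1}^j)$. If $j+1<t$, it is idle and (Wait) applies. Otherwise it is within $3P^{-5}+2P^{-7}\le P^{-4}$ of $x_{e_{t-1}}$, and (Write) adds a positive multiple of $E_{e_t}$ with coefficient at least $1/(13L)$. This proves (9) at step $j+1$.

Finally, let $1\le k\le T$ and $c\ne e_k$. By (H1) and (9),

$$
\langle u_{e_k}-u_c,h_k^T\rangle\ge\frac1{13P^2}-2P\cdot P^{-19}>0 .
$$

This proves conclusion 3 and the interchangeability of the blocks. ∎

### B.3 Proof for Theorem 2

First observe that $\mathcal L_0\le1/4$ implies (H1). Indeed, it gives $\|\theta\|^2\le1/(2\lambda)\le P$, and Appendix A gives copying margins of at least $1$.

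Let $\mathcal B$ be the unit ball around the initialization. In $\mathcal B$,

$$
\tfrac\lambda2\|\theta\|^2\le\lambda(N\beta^2+2)\le\tfrac1{16},\qquad \|u_b-u_c\|\le4\beta,\qquad \langle u_b-u_c,o_b\rangle\ge\tfrac{\beta\gamma^2}2-2\ge\tfrac{\beta\gamma^2}4
$$

for $b\ne c$. Also $\lambda\|E_a\|\le1$ and $\lambda\|W^L\|\le1$ there.

If $\psi_b(z)\ge1/(16n)$, then $1-p_b\ge1/(32n)$. Pairing (3) with $o_b$ gives

$$
\|\nabla\psi_b(z)\|\ge\frac{\beta\gamma^2}{128n}=2^{11}n^4\sqrt L. \tag{10}
$$

**Step 1: The phase $\omega=0$.** Initially each identity example has loss at most $\log N+2\le4n$, so $\mathcal L_0\le5n^2$. While $\mathcal L_{\rm id}>1/16$ and $\theta\in\mathcal B$, some identity example satisfies (10). The gradient in its embedding then gives $\|\nabla\mathcal L_0\|\ge20n^2$.

Since $\int\|\nabla\mathcal L_0\|^2\,dt\le5n^2$, the path has length at most $1/4$. The phase therefore stays inside $\mathcal B$ and ends within time $1/(80n^2)$.

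During this phase the $W^\ell$ only shrink. As $\|\varphi_r^\ell\|\le\sqrt2$, we have $\|h_f\|\le\sqrt2/\beta$. So at the end of the phase each fact has loss at most $\log N+4\sqrt2\le4n$, and $\mathcal L_{\rm fact}\le4n^2$.

**Step 2: The phase $\omega=1/(64n^2)$.** This phase starts with $\mathcal L_\omega\le3/16$. Thus $\mathcal L_0\le3/16$ throughout, and (H1) holds. By Step 1 of Appendix B.2, the last-layer Gram matrix is at least $I/2$. We have

$$
\nabla_{W^L}\mathcal L_\omega=\omega L^{-1/2}\sum_f\nabla\psi_{g(f)}(h_f)\,(\varphi_f^L)^\top+\lambda W^L .
$$

While $\mathcal L_{\rm fact}>1/16$ and $\theta\in\mathcal B$, some fact satisfies (10). Hence

$$
\|\nabla\mathcal L_\omega\|\ge\omega\,(2L)^{-1/2}\,2^{11}n^4\sqrt L-1\ge20n^2 .
$$

As before, the path has length at most $1/4$ and the phase ends within time $1/(80n^2)$. At its end,

$$\mathcal L\le\mathcal L_\omega+\mathcal L_{\rm fact}\le1/4 .$$

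**Step 3: The phase $\omega=1$.** Now $\mathcal L\le1/4$ forever, so (H1) always holds and $\int\|\nabla\mathcal L\|^2\,dt\le1/4$. The times at which (H2) fails therefore have measure at most $P^{2C}/4$.

The trajectory is bounded and $\mathcal L$ is smooth, so the integrand has bounded time derivative. Being integrable, it tends to $0$. Hence the exceptional set of times is bounded.

Finally, a global minimizer has zero gradient and $\mathcal L\le1/4$, so it satisfies (H1) and (H2). ∎

### B.4 Proof for Theorem 3

Work on the event of Lemma 2. In this proof, $O(\cdot)$ and $\asymp$ hide positive constants that depend on the fixed data but not on $\varepsilon$, $\eta$ or $m$.

For a training example $i$ with label $b$, let $h_i$ be its final state. For an identity example this is $E_b$. Put

$$
z_i=\nu(h_i),\qquad \rho_i=\sqrt{\|h_i\|^2+\varepsilon^2},\qquad G_i=-\nabla\psi_b(z_i),\qquad \mu_i=\langle G_i,z_i\rangle .
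$$

The margin hypothesis gives $\|z_i\|\ge1/(2P^2)$ and $\|x_a-x_c\|\ge P^{-2}$ for $a\ne c$. So Lemma 2(iii) applies. In (3), every probability is at least $e^{-2P}/N$ and every margin lies in $[1/P,2P]$. Hence $\mu_i\asymp1$.

**Step 1: The facts saturate the normalization.** Define

$$q_f=\lambda^{-1}D\nu(h_f)\,G_f=\frac{G_f-\mu_fz_f}{\lambda\rho_f},$$

and let $\Gamma$ be the average of the $L$ Gram matrices. A gated block does not read the state of its own position, so stationarity gives

$$
W^\ell=L^{-1/2}\sum_fq_f(\varphi_f^\ell)^\top,\qquad h_f=\sum_{f'}\Gamma_{ff'}\,q_{f'}. \tag{11}
$$

Put $w^2=\sum_\ell\|W^\ell\|^2$. Then

$$w^2=\sum_f\langle q_f,h_f\rangle=\sum_{f,f'}\Gamma_{ff'}\langle q_f,q_{f'}\rangle\asymp\sum_f\|q_f\|^2 .$$

By (1), $\langle q_f,z_f\rangle=\mu_f\varepsilon^2/(\lambda\rho_f^3)$. Hence $\varepsilon^2/\rho_f^3=O(w)$, and

$$
w^2=\sum_f\frac{\mu_f\,\varepsilon^2}{\lambda\rho_f^2}=O(\varepsilon^{2/3}w^{2/3}).
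$$

It follows that $w=O(\sqrt\varepsilon)$. Together with $\varepsilon^2/\rho_f^3=O(w)$ and $\|h_f\|=O(w)$, this gives $\rho_f\asymp\sqrt\varepsilon$. Consequently

$$G_f-\mu_fz_f=\lambda\rho_fq_f=O(\varepsilon),\qquad 1-\|z_f\|^2=O(\varepsilon).$$

**Step 2: So do the embeddings.** Stationarity in $E_a$ reads $\lambda E_a=D\nu(E_a)\,\tilde G_a$, where

$$
\tilde G_a=G_a+\lambda\sum_{f=(a,r)}\sum_\ell DF_r^\ell(x_a)^\top q_f=G_a+O(\varepsilon).
$$

The last equality uses $DF_r^\ell=O(w)$ and $q_f=O(w)$. By (1), $D\nu(E_a)$ is invertible and has eigenvector $z_a$ with eigenvalue $\varepsilon^2/\rho_a^3$. Hence

$$\tilde G_a=\lambda\rho_a^4\,\varepsilon^{-2}\,z_a .$$

Pairing with $z_a$ gives $\rho_a\asymp\sqrt\varepsilon$ for small $\varepsilon$.

Write $\hat z_i=h_i/\|h_i\|$. Steps 1 and 2 show that every training example satisfies

$$
\|h_i\|\asymp\sqrt\varepsilon,\qquad z_i=\hat z_i+O(\varepsilon),\qquad G_i=\mu_i\hat z_i+O(\varepsilon).
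$$

**Step 3: Collapse.** Let $b=g(f)$. Convexity of $\psi_b$ gives

$$
0\ge\langle G_f-G_b,\;z_f-z_b\rangle=\tfrac12(\mu_f+\mu_b)\,\|\hat z_f-v_b\|^2+O(\varepsilon).
$$

Therefore $\hat z_f=v_{g(f)}+O(\sqrt\varepsilon)$.

**Step 4: Propagation.** By (11) and Lemma 2(ii), for $f=(a,r)$,

$$F_r^\ell(x_a)=h_f/L+O(\eta\sqrt\varepsilon).$$

Each $F_r^\ell$ is $O(\sqrt\varepsilon)$-Lipschitz and vanishes at $0$. On a query it follows that $h_t^\ell=0$ for $\ell<t$.

Put $\delta_t=\max_{t\le\ell\le L}\|\nu(h_t^\ell)-v_{e_t}\|$, so that $\delta_0=O(\varepsilon)$. For $\ell\ge t\geq 1$ and $f=(e_{t-1},r_t)$,

$$
h_t^\ell=\frac{\ell-t+1}{L}\,h_f+O\big(\sqrt\varepsilon\,(\delta_{t-1}+\eta+\varepsilon)\big).
$$

By (2) and Step 3, $\delta_t=O(\delta_{t-1}+\eta+\sqrt\varepsilon)$. Since $L$ is fixed, $\delta_t=O(\eta+\sqrt\varepsilon)$ for all $t\le L$.

Choose $\eta$ and $\varepsilon_0$ so that $\delta_t\le\min\{\delta,1/(4P^2)\}$, and then choose $m_0$ by Lemma 2. For $c\ne e_k$, the margin of the identity example gives $\langle u_{e_k}-u_c,v_{e_k}\rangle\ge1/P$. Hence

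$$
\langle u_{e_k}-u_c,\;\nu(h_k^L)\rangle\ge1/P-2P\delta_k>0 .
$$

Fixed positive example weights multiply $G_i$ and $\mu_i$ in Steps 1 and 2, and can be divided out before Step 3. A different residual factor changes only constants. ∎

**The consequences stated after Theorem 3.** A gradient flow that reaches $\mathcal L\le1/4$ is bounded. Its limit points are stationary and satisfy the hypotheses with $P=\lambda^{-1/2}$. Answering finitely many queries is an open condition, so it holds from some time on.

To see that the level $1/4$ is attained, fix distinct unit vectors $o_a$. Set $E_a=\varepsilon o_a$ and $u_a=Bo_a$. By Lemma 2(iii), for small $\lambda$ we can choose $W=O(\varepsilon)$ so that $h_f=\varepsilon o_{g(f)}$ for every fact. Then every training example with label $b$ has $z_i=o_b/\sqrt2$. Taking $B$ large, then $\lambda$ small, then $\varepsilon$ small makes $\mathcal L\le1/4$.
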